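\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Gap}{\textsc{Gap}$(\eps)$}
\DeclareMathOperator{\start}{start}
\DeclareMathOperator{\rise}{rise}
\DeclareMathOperator{\fall}{fall}

\title{Approximating Pure Equilibria in\\ Binary Networked Public Goods Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary networked public goods game need not have a pure-strategy Nash equilibrium. We ask what additive error can be guaranteed when the externality functions come from a given family, while the network and the non-negative costs are arbitrary. We answer this exactly for every family with single-peaked marginal benefits, which covers concave, convex, S-shaped and one-step externalities. The answer is the smallest of three numbers: the largest initial marginal benefit, half the largest rise of a marginal benefit, and half the largest fall. At this error, a lazy form of best-response dynamics stops after linearly many moves. At any smaller error, it is NP-hard to distinguish games with an exact equilibrium from games with no approximate one. We prove similar results for bounded externalities and for fully homogeneous games, under additional conditions. Finally, for marginal benefits that change by at most $\lambda$ per investor, we show that the threshold is exactly $\lambda d/2$ on $d$-degenerate graphs with $d\ge2$, and $\Theta(\lambda\sqrt D)$ on graphs of large maximum degree $D$.
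\end{abstract}

\section{Introduction}

Many contributions to a public good are yes-or-no decisions whose benefits stay local. A resident who reports a crime helps the surrounding streets, and a vaccinated child protects her classmates. Yu, Zhou, Brantingham and Vorobeychik~\cite{yu} studied such decisions as \emph{binary networked public goods games} (BNPGs). Each player may pay a cost to invest. Her benefit is given by a non-decreasing \emph{externality function} $g$ of the number of investors among herself and her neighbors.

Their model places no restriction on the shape of $g$, and they motivate this with concave, convex, S-shaped and step functions. The price of this generality is that a pure-strategy Nash equilibrium (PSNE) may not exist, and deciding whether it does is NP-complete. They therefore gave a best-response heuristic for finding an $\eps$-PSNE, a profile in which nobody gains more than $\eps$ by switching. The heuristic did well in experiments, but it came with no guarantee.

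We ask which guarantee is possible. \emph{Given the externality functions, what is the smallest $\eps$ that can be achieved on every network and for all costs?} Hardness results for exact equilibria say little about this. They carry over automatically only to errors below the smallest gap between a marginal benefit and a cost. If the marginal benefit $\Delta g(t)=g(t+1)-g(t)$ varies slowly, that gap is tiny, and a player is almost indifferent over a long range of investor counts. One might hope that this freedom always leads to a good approximate equilibrium.

We show that it does not. For a family $\F$ of externality functions, let $\start(\F)$ be the largest value of $\Delta g(0)$. Let $\rise(\F)$ and $\fall(\F)$ be the largest amounts by which some $\Delta g$ increases and decreases between two counts, however far apart. Put
\begin{equation}\label{eq:star}
\eps^*(\F)=\min\Big\{\start(\F),\ \tfrac12\rise(\F),\ \tfrac12\fall(\F)\Big\}.
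\end{equation}
Best-response dynamics reach error $\eps^*(\F)$ quickly if they start with no investors and ignore gains of at most $\eps^*(\F)$. Our main result is that this is optimal whenever the marginal benefits are single-peaked, as they are for all four shapes above. For every smaller $\eps$, some games have no $\eps$-PSNE, and it is NP-hard to tell them from games with an exact PSNE. So, unless $\mathrm{P}=\mathrm{NP}$, no efficient heuristic has a better guarantee, even on games that are promised to have an exact equilibrium.

The theorem applies to a single function $g$, that is, to the \emph{homogeneous} games of~\cite{yu}. Under a condition that excludes isolated spikes of $\Delta g$, it extends to all bounded externalities, and it has an analogue for \emph{fully homogeneous} games. We also show that slow variation of $\Delta g$ does help on sparse networks, and we determine by how much. Table~\ref{tab:results} collects the results.

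\subsection{Related Work}

Public goods on networks were modeled by Bramoull\'e and Kranton~\cite{bk}. Following~\cite{yu}, the complexity of exact equilibria in binary games was studied by Yang and Wang~\cite{yw}, Maiti and Dey~\cite{md}, Gilboa and Nisan~\cite{gn}, and Klimm and Stahlberg~\cite{ks}. The closest result to ours is due to Gilboa~\cite{gilboa}. For every finite non-monotone best-response pattern shared by all players, he showed that it is NP-complete to decide whether there is a PSNE with at least one investor. Theorem~\ref{th:fully} contains his result for the patterns in which a player with no investing neighbor invests, and it also allows long ranges of indifference. For \emph{mixed} equilibria on \emph{directed} networks, hardness of approximation was proved in~\cite{pp} and made tight in~\cite{dh}. We know of no earlier sharp threshold for approximate pure equilibria in undirected BNPGs.

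Azrieli and Shmaya~\cite{as} proved that $n$-player binary games with Lipschitz constant $\lambda$ have $O(\lambda\sqrt{n\log n})$-PSNE, and that error $\Omega(\lambda\sqrt n)$ can be necessary. Goldberg and Katzman~\cite{gk} proved PPAD-hardness for Lipschitz games in a range where existence is guaranteed. Arieli and Babichenko~\cite{ab} related the rounding of equilibria to discrepancy theory. Section~\ref{sec:degree} uses that idea and adapts the example of~\cite{as}. Its contribution is the matching NP-hardness.

Several other ingredients are known. Our algorithm uses the standard potential for threshold games (see~\cite{ks} for public goods), together with the observation that games close to a potential game have approximate pure equilibria~\cite{cop}. Christodoulou et al.~\cite{cggpw} turned non-existence of approximate equilibria into NP-hardness for weighted congestion games, and we follow the same plan. Our main gadget is built on the system of all $d$-element subsets of a set, a standard example of large discrepancy that also appears in~\cite{ab}.

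\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
class of games & $\eps$-PSNE always exists & \Gap{} is NP-hard\\
\midrule
single-peaked family $\F$ & $\eps\ge\eps^*(\F)$ (poly) & $\eps<\eps^*(\F)$\\
family $\F$ with $\Delta g\to0$ & $\eps\ge\eps^*(\F)$ (poly) & $\eps<\eps^*(\F)$ $^\dagger$\\
fully homogeneous, $\Delta g\to0$ & $\eps\ge\eps^*(g,c)$ (poly) & $\eps<\eps^*(g,c)$ $^\dagger$\\
$\lambda$-smooth, degeneracy $d\ge2$ & $\eps\ge\lambda d/2$ (poly) & $\eps<\lambda d/2$\\
$\lambda$-smooth, large maximum degree $D$ & $\eps\ge8\lambda\sqrt D$ & $\eps\le\lambda\sqrt D/1536$\\
\bottomrule
\end{tabular}
\caption{Summary of the thresholds. \Gap{} asks to distinguish games with a PSNE from games with no $\eps$-PSNE. Entries marked $\dagger$ require two consecutive large values of $\Delta g$; see Theorems~\ref{th:main} and~\ref{th:fully}.}
\label{tab:results}
\end{table}

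\section{Model}

We use the model of~\cite{yu}. The $n$ players are the vertices of a simple undirected graph $\G=(\V,\E)$. Player $i$ chooses $x_i\in\{0,1\}$, where $1$ means that she invests. Let $n_i$ be the number of her investing neighbors. Her utility is $g_i(x_i+n_i)-c_ix_i$, where $g_i$ is non-decreasing and $c_i\ge0$. The game is \emph{homogeneous} if all $g_i$ are equal, and \emph{fully homogeneous} if all $c_i$ are equal as well. The gain from investing when $t$ neighbors invest is the \emph{incentive}
\[
f_i(t)=\Delta g_i(t)-c_i .
\]

\begin{defn}
For $\eps\ge0$, a profile $x$ is an $\eps$-PSNE if every player with $f_i(n_i)>\eps$ invests and no player with $f_i(n_i)<-\eps$ invests. A PSNE is a $0$-PSNE.
\end{defn}

\begin{defn}
\Gap{} is the problem of distinguishing games that have a PSNE from games that have no $\eps$-PSNE.
\end{defn}

If \Gap{} is NP-hard, then so is deciding whether an $\eps$-PSNE exists, and so is finding one in a game that has a PSNE.

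An \emph{$\F$-game} is a BNPG in which every $g_i$ belongs to a fixed family $\F$ of non-decreasing functions on $\{0,1,2,\dots\}$. The quantities in~\eqref{eq:star}, which may be infinite, are
\begin{gather*}
\start(\F)=\sup_{g\in\F}\Delta g(0),\\
\rise(\F)=\sup_{g\in\F,\ s\le t}\big(\Delta g(t)-\Delta g(s)\big),\qquad
\fall(\F)=\sup_{g\in\F,\ s\le t}\big(\Delta g(s)-\Delta g(t)\big).
\end{gather*}
Games are given by tables of rational numbers. Whenever a function $g$ is fixed, we assume that $g(t)$ is rational and computable in time polynomial in $t$. The error $\eps$ is a fixed rational number.

\begin{defn}
A function $g$ is \emph{single-peaked} if there are no $r<s<t$ with $\Delta g(r)>\Delta g(s)<\Delta g(t)$. A game is \emph{$\lambda$-smooth}, for a rational $\lambda>0$, if $|f_i(t+1)-f_i(t)|\le\lambda$ for all $i$ and $t$.
\end{defn}

Thus $g$ is single-peaked if its marginal benefit never rises again after it has fallen. When no family is prescribed, we describe a game by its incentives. Any function $f_i$ on $\{0,\dots,\deg(i)\}$ can be realized, by taking $c_i=\max_t|f_i(t)|$ and $\Delta g_i=f_i+c_i$.

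Our reductions start from the following form of SAT. Each clause has at most three literals, which are all positive or all negative, and each variable occurs in at most four clauses. This form is NP-complete. Indeed, SAT is NP-complete with at most three literals per clause and three occurrences per variable~\cite{tovey}. In such a formula, replace each literal $\neg v$ by a new variable $v'$ and add the clause $\neg v\vee\neg v'$.

\section{Heterogeneous BNPG}

We begin with a graph on which approximate equilibria fail to exist, even though its players are only weakly constrained. We use it to prove hardness below $\eps^*(\F)$. We then give the matching algorithm, and finally restrict the network.

Fix integers $d,W\ge1$ and consider two kinds of players.
\begin{description}
\item[Falling:] she invests if none of her neighbors invests, and does not invest if at least $W$ of them do.
\item[Rising:] she has exactly $d$ neighbors. She does not invest if none of them invests, and invests if all of them do.
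\end{description}
We call these requirements the \emph{rules}. In every other situation a player may take either action.

A \emph{$(d,W)$-trap} has $(d^2+3)W$ falling players, called \emph{columns}. For every set of $d$ columns it has $W$ rising players, called \emph{rows}, who are adjacent to exactly those columns. There are no other edges inside the trap. Columns may have further neighbors outside it.

\begin{proposition}\label{P:trap}
If all players of a $(d,W)$-trap obey the rules, then at least $3W$ columns have an investing neighbor outside the trap.
\end{proposition}

\begin{proof}
Suppose that $d$ columns invest. Then their $W$ common rows invest, so these columns break the rules. Hence at most $d-1$ columns invest.

An investing column has at most $W-1$ investing neighbors, and every investing row is adjacent to an investing column. So at most $(d-1)(W-1)$ rows invest. Each of them is adjacent to at most $d-1$ non-investing columns. The number of columns that invest or are adjacent to an investing row is therefore at most
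\[
(d-1)+(d-1)^2(W-1)\le d^2W .
\]
At least $3W$ columns remain. Each of them does not invest, so it has an investing neighbor, and that neighbor is not a row.
\end{proof}

In particular, no profile on an isolated trap obeys the rules. We now use one trap for each clause of a formula $\varphi$.

The graph $\G(\varphi,d,W)$ is built as follows. Each clause gets its own $(d,W)$-trap. For each column of this trap and each literal $\ell$ of the clause, add $W$ falling players with label $\ell$, adjacent to that column. For every literal $\ell$, add $W$ more falling players with label $\ell$, adjacent to no column. Let $X_\ell$ be the set of players with label $\ell$. Finally, for each variable $v$, join all of $X_v$ to all of $X_{\neg v}$.

The degrees are bounded in terms of $d$ and $W$. The graph is bipartite: one side consists of the players with positive labels, the rows of positive clauses, and the columns of negative clauses.

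\begin{proposition}\label{P:sat}
The following hold for $\G(\varphi,d,W)$.
\begin{enumerate}
\item If $\varphi$ is satisfiable, there is a profile in which no rising player invests, every rising player and every investor has no investing neighbor, and every other player has at least $W$ investing neighbors.
\item If some profile obeys the rules, then $\varphi$ is satisfiable.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, let the investors be the members of $X_\ell$ for the true literals $\ell$. No two of them are adjacent, and none is adjacent to a row. A player with a false label is adjacent to the whole opposite set, which has at least $W$ members. A column has $W$ investing neighbors for each true literal of its clause.

For the second part, call $\ell$ \emph{heavy} if at least $W$ members of $X_\ell$ invest. In that case no member of $X_{\neg\ell}$ invests. So some assignment makes all heavy literals true. Consider any clause. By Proposition~\ref{P:trap}, at least $3W$ of its columns have an investing labeled neighbor. These neighbors are distinct, and they carry at most three labels. Hence the clause has a heavy literal.
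\end{proof}

The rules say nothing about intermediate counts, and the profile in the first part never uses them. This is why the speed at which $\Delta g$ changes plays no role in the next theorem.

\begin{theorem}\label{th:main}
Suppose that $\F$ satisfies one of the following conditions.
\begin{enumerate}
\item[(A)] Every $g\in\F$ is single-peaked.
\item[(B)] Every $g\in\F$ is single-peaked or has $\Delta g(t)\to0$, and some $g\in\F$ has two consecutive values $\Delta g(u),\Delta g(u+1)\ge\eps^*(\F)$.
\end{enumerate}
Then for every $0\le\eps<\eps^*(\F)$ some $\F$-game has no $\eps$-PSNE, and \Gap{} is NP-hard for $\F$-games. This holds even on bipartite graphs whose degrees are bounded in terms of $\F$ and $\eps$, and with at most three distinct costs.
\end{theorem}

\begin{proof}
We choose $d$ and $W$, and attach small trees of \emph{helpers} to the players of $\G(\varphi,d,W)$, so that every $\eps$-PSNE obeys the rules. Helpers do not count as neighbors in the rules. Every helper has cost $0$, so investing is always a best response for her.

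Since $\eps<\start(\F)$, some $g_0\in\F$ has $\Delta g_0(0)>\eps$. A \emph{leaf} is a helper of degree one with externality $g_0$. In an $\eps$-PSNE, a leaf invests whenever her neighbor does not.

\emph{Falling players.} Since $2\eps<\fall(\F)$, there are $g_1\in\F$ and $s<s'$ with $\Delta g_1(s)-\Delta g_1(s')>2\eps$. We claim that there are a cost $c\ge0$ and an integer $W\ge1$ with
\begin{equation}\label{eq:falling}
\Delta g_1(s)-c>\eps,\qquad \Delta g_1(t)-c<-\eps\quad\text{for all }t\ge W .
\end{equation}
If $g_1$ is single-peaked, then $\Delta g_1(t)\le\Delta g_1(s')$ for all $t\ge s'$. Take $W=s'$ and let $c$ be the average of $\Delta g_1(s)$ and $\Delta g_1(s')$. If instead $\Delta g_1\to0$, take $c=\Delta g_1(s)/2>\eps$ and $W$ large.

Give each falling player externality $g_1$, cost $c$, and $s$ leaves. Consider an $\eps$-PSNE. If neither she nor any of her original neighbors invests, then her leaves invest and she sees exactly $s$ investors. This contradicts~\eqref{eq:falling}. If at least $W$ of her original neighbors invest, then she does not invest, again by~\eqref{eq:falling}. So she obeys the rules.

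\emph{Rising players.} Since $2\eps<\rise(\F)$, there are $g_2\in\F$ and $a<b$ with $\Delta g_2(b)-\Delta g_2(a)>2\eps$. Under (A) we have $\Delta g_2(0)\le\Delta g_2(a)$, so we take $a=0$. Put $d=b-a$. Give each rising player externality $g_2$, and let her cost be the average of $\Delta g_2(a)$ and $\Delta g_2(b)$. Her incentive is less than $-\eps$ at $a$ and more than $\eps$ at $b$. She therefore obeys the rules if we attach $a$ helpers who invest in every $\eps$-PSNE. We call such helpers \emph{anchors}.

Anchors are needed only under (B). Let $g$ and $u$ be as in that condition. An anchor has externality $g$ and is adjacent to one rising player and to $u$ leaves of her own. If she did not invest, her leaves would invest and she would see $u$ or $u+1$ investors. Her incentive would then be at least $\eps^*(\F)>\eps$. So she invests.

\emph{Correctness.} If the game has an $\eps$-PSNE, then $\varphi$ is satisfiable by the second part of Proposition~\ref{P:sat}. Conversely, if $\varphi$ is satisfiable, take the profile from the first part and let all helpers invest. A rising player sees $a$ investors and does not invest. An investing falling player sees $s$ investors. Every other falling player sees at least $W$. This profile is a PSNE. The construction takes polynomial time, because $d,W,s,a$ and $u$ are constants.
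\end{proof}

The hardness persists if a few players are excused from the equilibrium condition.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, for every $0\le\eps<\eps^*(\F)$ there is $\delta>0$ with the following property. It is NP-hard to distinguish $\F$-games with a PSNE from $\F$-games in which, at every profile, at least $\delta n$ players gain more than $\eps$ by switching.
\end{corollary}

\begin{proof}
For some $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas with five occurrences per variable from those in which every assignment falsifies an $\eta$ fraction of the clauses~\cite{feige}. Apply the same reduction; the signs of the literals were used only for bipartiteness. The number of players is linear in the number of clauses.

Fix a profile and call a player unhappy if she gains more than $\eps$ by switching. Call a variable $v$ spoiled if a member of $X_v\cup X_{\neg v}$, or one of their helpers, is unhappy. Call a clause spoiled if it contains a spoiled variable, or if a player of its trap, or one of their helpers, is unhappy. The proof of Proposition~\ref{P:sat} gives an assignment that satisfies all unspoiled clauses. Each unhappy player spoils at most five clauses, and the claim follows.
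\end{proof}

\subsection{Games on Arbitrary Graphs}

The matching algorithm is a small change to the asynchronous best-response routine of~\cite{yu}. It starts with no investors and ignores small gains.

\begin{algorithm}[ht]
\caption{\textsc{Lazy-BR}}
\begin{algorithmic}[1]
\State \textbf{Input}: a BNPG and an error $\eps\ge0$
\State $x\gets(0,\dots,0)$
\While{some player $i$ gains more than $\eps$ by switching}
\State $x_i\gets1-x_i$
\EndWhile
\State return $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
For every family $\F$ and every $\eps\ge\eps^*(\F)$, \textsc{Lazy-BR} returns an $\eps$-PSNE of any $\F$-game after at most $6|\E|+n$ switches.
\end{theorem}

\begin{proof}
If $\eps\ge\start(\F)$, the initial profile is an $\eps$-PSNE, because costs are non-negative. If $\eps\ge\rise(\F)/2$, then
\begin{equation}\label{eq:norise}
\text{no player $i$ has counts $s<t$ with $f_i(s)<-\eps$ and $f_i(t)>\eps$.}
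\end{equation}
So each player has a number $\theta_i\in\{-\frac12,\frac12,\dots,\deg(i)+\frac12\}$ such that, for $0\le t\le\deg(i)$, $f_i(t)>\eps$ implies $t<\theta_i$ and $f_i(t)<-\eps$ implies $t>\theta_i$. Define
\[
\Phi(x)=\sum_{i\in\V}\theta_ix_i-\sum_{\{i,j\}\in\E}x_ix_j .
\]
When the algorithm makes $i$ invest, $\Phi$ grows by $\theta_i-n_i\ge\frac12$. When it makes $i$ stop, $\Phi$ grows by $n_i-\theta_i\ge\frac12$. Any two values of $\Phi$ differ by at most $\sum_i|\theta_i|+|\E|\le3|\E|+n/2$, which gives the bound. If $\eps\ge\fall(\F)/2$, the two comparisons with $\theta_i$ are reversed, and the same argument applies to $-\Phi$.
\end{proof}

For example, consider a population that mixes convex and concave players, as the experiments of~\cite{yu} do. For $\F=\{t^2,\ t/(t+1)\}$ we have $\start(\F)=1$, $\rise(\F)=\infty$ and $\fall(\F)=1/2$. The best possible guarantee is exactly $1/4$.

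\subsection{Games on Degenerate Graphs}

A graph is \emph{$d$-degenerate} if its vertices can be ordered so that each has at most $d$ later neighbors. Such an order can be found in linear time. Forests are the case $d=1$, where a PSNE can be found efficiently whenever one exists~\cite{yu}. A preferential-attachment network with $d$ links per new vertex is $d$-degenerate, however large its hubs are.

\begin{theorem}\label{th:degenerate}
Fix $d\ge2$ and consider $\lambda$-smooth BNPGs on $d$-degenerate graphs. If $\eps\ge\lambda d/2$, an $\eps$-PSNE exists and can be found in polynomial time. If $0\le\eps<\lambda d/2$, then \Gap{} is NP-hard, even if every $g_i$ is convex or concave.
\end{theorem}

\begin{proof}
By scaling, let $\lambda=1$. Extend each $f_i$ to real arguments by linear interpolation, and process the players in the degeneracy order. Let $t_i$ be the number of earlier neighbors of $i$ who invest, plus half the number of her later neighbors. Let $i$ invest if and only if $f_i(t_i)\ge0$. At the end $|n_i-t_i|\le d/2$, so the profile is a $(d/2)$-PSNE.

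Now let $\eps<d/2$ and $h=\lfloor\eps\rfloor+1$. Then $h>\eps$ and $2h-1\le d$. Since $d\ge2$, we also have $h+1\le d$. Take $\G(\varphi,d,d)$ and delete the edges between $X_v$ and $X_{\neg v}$ for every $v$. For each literal $\ell$, add a set $Y_\ell$ of $h$ players and a set $Z_\ell$ of $2h-1$ players. Completely join $X_\ell$ to $Y_\ell$, $Y_\ell$ to $Z_\ell$, and $Z_\ell$ to $Z_{\neg\ell}$. The incentives are
\[
f_i(t)=\begin{cases}
t-d/2&\text{for rows},\\
d/2-t&\text{for columns},\\
-t&\text{for }i\in X_\ell\cup Z_\ell,\\
\deg(i)-t&\text{for }i\in Y_\ell .
\end{cases}
\]
List the rows first, then the sets $X_\ell$, the columns, the sets $Y_\ell$, and the sets $Z_\ell$. The numbers of later neighbors are at most $d$, $h+1$, $0$, $2h-1$ and $2h-1$, respectively. So the graph is $d$-degenerate.

Suppose $\varphi$ is satisfiable. Let the investors be the members of $X_\ell\cup Z_\ell$ for true $\ell$, and the members of $Y_\ell$ for false $\ell$. For true $\ell$, all members of $X_\ell\cup Y_\ell\cup Z_\ell$ have incentive $0$. For false $\ell$, their actions are best responses to every count. Columns see at least $d$ investors and rows see none. This is a PSNE.

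Conversely, take an $\eps$-PSNE. Rows and columns obey the rules with $W=d$. Call $\ell$ heavy if at least $h$ members of $Z_\ell$ invest. In that case no member of $Z_{\neg\ell}$ invests, so some assignment makes all heavy literals true. If $\ell$ is not heavy, at least $h$ members of $Z_\ell$ do not invest. Then all of $Y_\ell$ invests, and hence nobody in $X_\ell$ does. By Proposition~\ref{P:trap}, every clause has a heavy literal.
\end{proof}

\subsection{Games on Bounded-Degree Graphs}\label{sec:degree}

The columns of a trap have large degree. When all degrees are bounded, the threshold grows only as a square root. The existence half of the next theorem rests on two known results.
\begin{itemize}
\item If a $0/1$ matrix $A$ has at most $D$ ones in each column, then some $\pm1$ vector $\chi$ has $\|A\chi\|_\infty<3\sqrt{2\pi D}$. This is the Beck--Fiala conjecture, proved in a recent preprint by Guo, Fang and Lu~\cite[Corollary~1.2]{gfl}; see also~\cite{kl}.
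\item If every column submatrix $A'$ of $A$ has a $\pm1$ vector $\chi$ with $\|A'\chi\|_\infty\le H$, then every $p\in[0,1]^n$ has an $x\in\{0,1\}^n$ with $\|A(x-p)\|_\infty\le H$~\cite{lsv}.
\end{itemize}

\begin{theorem}\label{th:degree}
Every $\lambda$-smooth BNPG of maximum degree at most $D$ has an $8\lambda\sqrt D$-PSNE. For every fixed $D\ge3072$ and $0\le\eps\le\lambda\sqrt D/1536$, \Gap{} is NP-hard for these games.
\end{theorem}

\begin{proof}
Let $\lambda=1$, and let $A$ be the adjacency matrix.

\emph{Existence.} Interpolate each $f_i$ linearly. Consider the continuous map of $[0,1]^n$ that replaces each $p_i$ by $p_i+f_i((Ap)_i)$, truncated to $[0,1]$. By Brouwer's theorem it has a fixed point $p$. There, $p_i>0$ implies $f_i((Ap)_i)\ge0$, and $p_i<1$ implies $f_i((Ap)_i)\le0$. Apply the two results above to the columns at which $p$ is fractional. We obtain a profile $x$ that agrees with $p$ at its integer coordinates and has $\|Ax-Ap\|_\infty\le8\sqrt D$. By smoothness, $x$ is an $8\sqrt D$-PSNE.

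\emph{A game with no $\eps$-PSNE.} This step adapts the example of~\cite{as}. Let $k=\lfloor D/3\rfloor\ge1024$, so that $\eps\le\sqrt k/768$. Choose $B\in\{0,1\}^{2k\times k}$ uniformly at random, and fix $y\in\{0,1\}^k$. The entries of $B(2y-\mathbf 1)$ are independent. Each is a shifted $\mathrm{Bin}(k,\frac12)$ variable, so it takes any one value with probability at most $1/\sqrt k$. Its absolute value is thus at most $\sqrt k/64$ with probability at most $(\sqrt k/32+1)/\sqrt k\le1/16$. The probability that this happens for at least $k$ entries is at most $\binom{2k}{k}16^{-k}\le4^{-k}$. By a union bound over $y$, some $B$ satisfies
\begin{equation}\label{eq:B}
\big\|B(y-\tfrac12\mathbf 1)\big\|_1>k^{3/2}/128\qquad\text{for all }y\in\{0,1\}^k .
\end{equation}

Let $\Gamma$ be the game on the bipartite graph given by $B$, with $2k$ row players and $k$ column players. A row of degree $m$ in $\Gamma$ has incentive $t-m/2$, and a column of degree $m$ in $\Gamma$ has incentive $m/2-t$. At any profile, each edge contributes two opposite terms to $\sum_i(x_i-\frac12)f_i(n_i)$, so this sum is zero. In an $\eps$-PSNE, its $i$th term is at least $|f_i(n_i)|/2-\eps$. Hence $\sum_i|f_i(n_i)|\le6k\eps\le k^{3/2}/128$. By~\eqref{eq:B}, the rows alone contribute more than this. So $\Gamma$ has no $\eps$-PSNE.

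\emph{The reduction.} Let $h=\lfloor\eps\rfloor+1$. Each literal $\ell$ gets a set $Z_\ell$ of $4h$ players with incentive $-t$, completely joined to $Z_{\neg\ell}$. Each clause $C$ gets the following:
\begin{itemize}
\item a copy of $\Gamma$, whose players keep the incentive formulas above;
\item a set $X_C$ of $k$ players with incentive $-t$, completely joined to the columns of this copy;
\item a set $Y_C$ of $h$ players with incentive $k+4h-t$, completely joined to $X_C$ and to $Z_\ell$ for every $\ell\in C$.
\end{itemize}
All degrees are at most $\max\{3k,k+12h\}\le D$.

If $\varphi$ is satisfiable, let the investors be the members of all sets $X_C$ and of $Z_\ell$ for true $\ell$. No investor has an investing neighbor, so investors have incentive $0$. Members of $Y_C$ see at least $k+4h$ investors, columns see $k$, and rows see none. So every non-investor has incentive at most $0$, and the profile is a PSNE.

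Conversely, in an $\eps$-PSNE call $\ell$ heavy if at least $h$ members of $Z_\ell$ invest. Opposite literals are not both heavy. Suppose a clause $C$ has no heavy literal. Then members of $Y_C$ see at most $k+3h$ investors, so they all invest. Hence nobody in $X_C$ invests, and the profile restricts to an $\eps$-PSNE of $\Gamma$. This is impossible, so $\varphi$ is satisfiable.
\end{proof}

\section{Homogeneous BNPG}

Theorems~\ref{th:main} and~\ref{th:alg} apply to a family with one member. We first state what they give for homogeneous games, and then require the costs to be equal as well.

\begin{corollary}\label{C:homo}
Fix $g$ with $P=\sup_t\Delta g(t)<\infty$. Suppose that one of the following holds.
\begin{enumerate}
\item $g$ is single-peaked, $L=\lim_t\Delta g(t)$, and $\eps^*=\min\{\Delta g(0),\frac12(P-\Delta g(0)),\frac12(P-L)\}$.
\item $\Delta g\to0$, $\eps^*=\min\{\Delta g(0),\frac12\rise(\{g\})\}$, and $|\Delta g(t+1)-\Delta g(t)|\le\eps^*$ for all $t$.
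\end{enumerate}
Then every homogeneous BNPG with externality $g$ has an $\eps$-PSNE for $\eps\ge\eps^*$, which can be found in polynomial time. For $0\le\eps<\eps^*$, \Gap{} is NP-hard for these games.
\end{corollary}

\begin{proof}
In the first case, the rise is $P-\Delta g(0)$, the fall is $P-L$, and (A) holds. In the second case the fall is $P$, which is at least the rise, so $\eps^*=\eps^*(\{g\})$. The value $P\ge2\eps^*$ is attained at some $u$, and then $\Delta g(u+1)\ge\eps^*$. So (B) holds.
\end{proof}

For instance, the S-shaped function $g(t)=t^2/(t^2+3)$ has marginal benefits $\frac7{28},\frac9{28},\frac5{28},\dots$, and its threshold is $\frac1{28}$.

\subsection{Fully Homogeneous BNPG}

Now fix both $g$ and $c$, so that all players have the incentive $f=\Delta g-c$. Define
\[
\eps^*(g,c)=\min\Big\{f(0),\ \sup_{a<b}\,\min\{-f(a),f(b)\}\Big\}.
\]
Helpers of cost zero are no longer available, so anchors must be built from ordinary players. The gadget in the last part below is in the spirit of the forcing gadgets of~\cite{gn,gilboa,ks}.

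\begin{theorem}\label{th:fully}
Fix $g$ with $\Delta g\to0$, a cost $c$, and $\eps\ge0$. Consider the fully homogeneous BNPGs with these parameters.
\begin{enumerate}
\item If $\eps\ge\eps^*(g,c)$, then \textsc{Lazy-BR} returns an $\eps$-PSNE after at most $6|\E|+n$ switches.
\item If $\eps<\eps^*(g,c)$ and $f(u),f(u+1)>\eps$ for some $u\ge0$, then \Gap{} is NP-hard.
\item If $\eps<\eps^*(g,c)$ and $f(1)<-\eps$, then deciding whether an $\eps$-PSNE exists is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first part, either $f(0)\le\eps$ and the initial profile is an $\eps$-PSNE, or~\eqref{eq:norise} holds and the proof of Theorem~\ref{th:alg} applies.

Now let $\eps<\eps^*(g,c)$. Then $f(0)>\eps$, and there are $a<b$ with $f(a)<-\eps$ and $f(b)>\eps$. Since $c\ge-f(a)>\eps$ and $\Delta g\to0$, there is $W\ge1$ with $f(t)<-\eps$ for all $t\ge W$. Take $\G(\varphi,b-a,W)$ and attach $a$ anchors to each rising player, where an anchor is again a player who invests in every $\eps$-PSNE. Every $\eps$-PSNE then obeys the rules, so one exists only if $\varphi$ is satisfiable.

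If $\varphi$ is satisfiable, take the profile of Proposition~\ref{P:sat} and let the anchors invest. All original players best-respond, and no rising player invests. It remains to construct the anchors and to extend this profile to their gadgets.

For the second part, an anchor has $u$ neighbors of degree one, besides her rising player. If she did not invest, these $u$ neighbors would invest and she would see $u$ or $u+1$ investors. So she invests in every $\eps$-PSNE. To extend the profile, let the degree-one neighbors invest if $f(1)\ge0$, and not invest otherwise. The anchor sees $u$ or $0$ investors, and we obtain a PSNE.

For the third part, choose $a=1$ and let $b$ be the least integer above $1$ with $f(b)>\eps$. Then $f(b-1)\le\eps$. In an $\eps$-PSNE, a player of degree one takes the action opposite to her neighbor's. A \emph{guard} is a player with $b-1$ neighbors of degree one and two other neighbors. These two take the same action in every $\eps$-PSNE. Otherwise the guard would see $b$ investors if she did not invest, and one investor if she did, and both are impossible.

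Besides her rising player, an anchor $p$ has one neighbor $q$. The player $q$ lies in $W$ triangles, each formed with two new guards, and has no further neighbors. Each guard forces the other guard in her triangle to act as $q$ does. If $q$ invested, she would see at least $2W$ investors. So neither $q$ nor any of these guards invests. Since $f(0)>\eps$, the player $q$ must have an investing neighbor, and it can only be $p$.

To extend the profile, let $p$ and the degree-one players invest, and let $q$ and the guards not invest. These investors see no investor, $q$ sees one, and each guard sees $b-1$. This is an $\eps$-PSNE. Membership in NP is clear.
\end{proof}

Taking $u=0$ in the second part shows that the theorem settles the complexity of the existence question whenever $|f(1)|>\eps$. For $\eps=0$ and no ties, this covers every finite best-response pattern that begins with investing, and so recovers that part of~\cite{gilboa}. The theorem leaves one case open: $\eps<\eps^*(g,c)$, $|f(1)|\le\eps$, and no two consecutive values of $f$ exceed $\eps$.

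\section{Conclusion}

For single-peaked externalities, we determined the smallest error with which a pure equilibrium can be guaranteed on all networks. Lazy best-response dynamics attain it, and doing better is NP-hard even when an exact equilibrium exists. The threshold depends on how far the marginal benefit rises and falls, and not on how slowly it does so. Slow variation helps on sparse networks, where we found the threshold exactly in terms of degeneracy, and up to a constant factor in terms of maximum degree. We do not know the threshold for general functions outside conditions (A) and (B), such as those whose marginal benefit oscillates forever, or in the remaining fully homogeneous case.

\end{document}
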